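# Stochastic Complexity and Generalization Error of Deep and General Boltzmann Machines in Bayesian Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the local learning coefficient $\lambda$, which gives the main terms of the Bayesian stochastic complexity and generalization error, for Boltzmann machines with interconnected hidden units and nonzero true parameters. On any graph satisfying a degree condition and a rank condition, $\lambda$ is one quarter of the sum of the degrees of the units used by the true distribution. The rank condition holds generically for deep Boltzmann machines, even when the depth is exponential in the width. For the fully connected machine we obtain a different exact formula, and we show that zero redundant weights need not give its deepest singularity. The main tool applies to other singular models as well. It is a condition on second derivatives that determines $\lambda$ regardless of all higher order terms.

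**Keywords:** deep Boltzmann machine, general Boltzmann machine, non-regular learning machine, learning coefficient, zeta function

## 1. Introduction

A learning machine is usually given more hidden units than the data require. Its Fisher matrix is then singular, and the coefficient $\lambda$ in the Bayesian generalization error $\lambda/n$ is no longer half the number of parameters (Watanabe, 2001, 2009).

For example, join one unnecessary hidden unit to binary units $\sigma_1,\dots,\sigma_t$ by weights $b_1,\dots,b_t$. Summing it out adds

$$\log\cosh\Big(\sum_v b_v\sigma_v\Big)=\text{const}+\sum_{u<v}b_ub_v\,\sigma_u\sigma_v+O(|b|^4)$$

to the log probability. From $n$ samples, a regular parameter is located to within $n^{-1/2}$ and contributes $1/2$ to $\lambda$. The expansion suggests that each $b_v$ is located to within $n^{-1/4}$ and contributes $1/4$. This count gives only an upper bound for $\lambda$, because the quadratic terms also vanish at nonzero $b$.

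Aoyagi (2010) proved by recursive blowing up that the count is exact for a restricted Boltzmann machine with $M$ observable units, $N<M$ hidden units and true parameter zero. In that case $\lambda=MN/4$. That paper also solved the cases $M\le3$ and gave bounds for nonzero true parameters. It named the general Boltzmann machine (Ackley, Hinton, and Sejnowski, 1985) as the goal of further research.

In this paper we treat general graphs and nonzero true parameters. We prove the formula

$$\lambda=\frac14\sum_{v\text{ used by the true distribution}}\deg v$$

under explicit conditions (Theorem 1). We verify them for deep Boltzmann machines (Salakhutdinov and Hinton, 2009), allowing a constant fraction of redundant units in every hidden layer (Theorem 2). We also obtain the exact value for the fully connected machine (Theorem 3). As in Aoyagi (2010), the zeta function is taken over a small neighborhood of the true parameter.

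The new difficulty is that the neighbors of a redundant unit may themselves be hidden. The higher order interactions that it creates among them are then confounded with pair interactions, so the quadratic terms are perturbed in a way that we cannot write down. Real learning coefficients are not stable under perturbation in general (Varchenko, 1976). We therefore prove a volume estimate that holds uniformly for all maps whose second derivative is close to a given one (Theorem 5 and Lemma 6).

Earlier work on Boltzmann machines includes upper bounds for bipartite graphs (Yamazaki and Watanabe, 2005), the mean field approximation (Nishiyama and Watanabe, 2006), and further results for one hidden layer (Aoyagi, 2013). Exact values are known for naive Bayesian networks and trees (Rusakov and Geiger, 2005; Zwiernik, 2011) and for deep linear networks (Aoyagi, 2024). The unperturbed quadratic map is studied by Drton et al. (2025) and Xie (2026). Upper bounds of the above kind in terms of the Fisher rank appear in Graziani (2026). Kurumadani (2024) gives exact formulas at smooth points of the true parameter set, whereas our points are singular. We know of no earlier exact formula for deep or fully connected Boltzmann machines with redundant units.

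Section 2 recalls the Bayesian framework and Section 3 describes the model. Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

## 2. Stochastic Complexity and Generalization Error

Let $p(x|w)$ be a positive probability function on a finite set, analytic in $w$, and let $q(x)=p(x|w^*)$ be the true distribution. For a prior $\psi$ and independent samples $x^n=(x_1,\dots,x_n)$, write $p(x|x^n)$ for the Bayesian predictive distribution. The average stochastic complexity and the generalization error are

$$F(n)=-E_n\log\int\prod_{i=1}^n\frac{p(x_i|w)}{q(x_i)}\psi(w)dw,\qquad G(n)=E_n\sum_xq(x)\log\frac{q(x)}{p(x|x^n)}.$$

Let $K(w)$ be the Kullback distance from $q$ to $p(\cdot|w)$. If $-\lambda$ is the maximum pole of $\int K(w)^z\psi(w)dw$ and $\theta$ is its order, then (Watanabe, 2009)

$$F(n)=\lambda\log n-(\theta-1)\log\log n+O(1),\qquad G(n)=\frac\lambda n+o\Big(\frac1n\Big).\tag{1}$$

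Throughout, $\psi$ is smooth, positive at $w^*$, and supported in a sufficiently small neighborhood $V$ of $w^*$. Thus $\lambda$ is the *local learning coefficient* at $w^*$. It is an upper bound for the coefficient of a prior with larger support.

To *center* a function of $x$ means to subtract its unweighted mean. Let $\ell(w)$ be the centered function $x\mapsto\log(p(x|w)/q(x))$, regarded as a Euclidean vector. Then $K\asymp|\ell|^2$ on $V$, where $\asymp$ means that the ratio lies between positive constants. The volume characterization of the maximum pole (Watanabe, 2009, Theorem 7.1) gives

$$\operatorname{Vol}\{w\in V:|\ell(w)|\le\varepsilon\}\asymp\varepsilon^{2\lambda}|\log\varepsilon|^{\theta-1}\qquad(\varepsilon\to0).\tag{2}$$

## 3. General Boltzmann Machine

Take a finite simple graph with edge set $E$. Each vertex is a unit with a state $\sigma_v\in\{1,-1\}$. There are $M$ observable units, with joint state $x$, and the others are hidden. The model is

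$$p(x|a)=\frac1{Z(a)}\sum_{\text{hidden states}}\exp\Big(\sum_{uv\in E}a_{uv}\sigma_u\sigma_v\Big).$$

Divide the units into a set $T$ of *active* units, containing all observable units, and a set $U$ of *redundant* units. The true parameter $a^*$ vanishes on every edge that meets $U$. Let $h$ be the number of active hidden units, and put $t=|T|=M+h$ and $N=|U|$.

Write $a=(\alpha,b,c)$, where

- $\alpha$ consists of the weights on the set $E_0$ of edges inside $T$,
- $b$ consists of the weights on the set $E_1$ of edges between $T$ and $U$,
- $c$ consists of the weights inside $U$.

Thus $a^*=(\alpha^*,0,0)$. A statement holds for *generic* $\alpha^*$ if it holds outside the zero set of a nonzero analytic function.

For $v\in T$, let $b_v\in\mathbb R^U$ be the vector of weights from $v$ to $U$, with zeros at the units not adjacent to $v$. Summing out $U$ gives

$$p(x|a)\propto\sum_{\sigma}\exp\Big(\sum_{uv\in E_0}\alpha_{uv}\sigma_u\sigma_v+\Phi(\sigma)\Big),\qquad \Phi(\sigma)=\log \mathbb E_c\exp\Big\langle\sum_{v\in T}\sigma_vb_v,\ y\Big\rangle.\tag{3}$$

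Here $\sigma\in\{1,-1\}^T$ runs over the states extending $x$, and $\mathbb E_c$ is the expectation over $y\in\{1,-1\}^U$ for the machine on $U$ with weights $c$.

Expand $\Phi=\sum_{A\subset T}\Phi_A\sigma^A$, where $\sigma^A=\prod_{v\in A}\sigma_v$. The law of $y$ is symmetric, so only sets of even size occur. Each $\Phi_A$ is even in $b$ and is $O(|b|^{|A|})$. At $c=0$, the expansion $\log\cosh\tau=\tau^2/2-\tau^4/12+\cdots$ gives

$$\Phi_{uv}=\langle b_u,b_v\rangle+O(|b|^4),\qquad \Phi_A=-2\sum_{j\in U}\prod_{v\in A}b_{vj}+O(|b|^6)\quad(|A|=4).\tag{4}$$

The vector $\ell$ is an analytic function of the coefficients of the monomials $\sigma^A$, $A\neq\emptyset$, in the exponent of Eq. (3). At the true coefficients, its partial derivatives are

$$s_A=\text{the centered function }x\mapsto \mathbb E^*[\sigma^A\mid x],$$

where $\mathbb E^*$ refers to the true machine.

## 4. Main Results

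Call two distinct active units *linked* if they have a common redundant neighbor. Let $\mathcal P$ be the set of linked pairs that are not edges. We use three numbers:

- $\Delta$ is the largest number of redundant neighbors of an active unit.
- $\delta$ is the smallest *nonzero* number of active neighbors of a redundant unit, with $\delta=\infty$ if $E_1$ is empty.
- $\kappa$ is the largest number of active units both adjacent and linked to one active unit. It is zero if the graph has no triangles.

**Theorem 1 (General graph)** *Assume that the vectors $s_{uv}$, $uv\in E_0\cup\mathcal P$, are linearly independent, and that $\delta>4\Delta+2\kappa+2$. Then Eq. (1) holds with*

$$\lambda=\frac{|E_0|}2+\frac{|E_1|}4=\frac14\sum_{v\in T}\deg v,\qquad\theta=1.$$

The first assumption says that the machine on $T$ with edges $E_0\cup\mathcal P$ has a regular Fisher matrix at the true parameter. Some assumption on degrees is necessary: a restricted machine with $M=3$, $N\ge3$ and $a^*=0$ has $\lambda=3/2<3N/4$ (Aoyagi, 2010, Theorem 2).

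A deep Boltzmann machine has layers of sizes $H_0=M,H_1,\dots,H_L$, and its edges are all the pairs in consecutive layers. Suppose that layer $l$ has $r_l$ active units and $N_l=H_l-r_l$ redundant units. Here $r_0=M$, and $r_l>0$ exactly when $l\le L^*$. All of these numbers are zero for $l<0$ and $l>L$.

**Theorem 2 (Deep machine)** *Assume that*

1. *$r_l\ge10\log_2(h+1)+6$ for $0\le l<L^*$;*
2. *$r_{l-1}+r_{l+1}>4\max_{0\le k\le L^*}(N_{k-1}+N_{k+1})+2$ for every $l\le L^*+1$ with $N_l>0$.*

*Then for generic $\alpha^*$, Eq. (1) holds with*

$$\lambda=\frac14\sum_{l=1}^L\big(r_{l-1}H_l+r_lH_{l-1}\big),\qquad\theta=1.$$

The layers need not decrease in size. If all true widths equal $r$, it suffices that each layer has fewer than $(r-2)/8$ redundant units and that $rL^*+1\le2^{(r-6)/10}$. Layers beyond $L^*+1$ may have any size and do not change $\lambda$.

For example, a machine of shape 784–500–1000 learning a generic machine of shape 784–450–900 has $\lambda=411{,}200$, while half its number of parameters is $446{,}000$. For $L=1$, Theorem 2 shows that the first upper bound in Theorem 4 of Aoyagi (2010) is generically attained in this range.

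On a complete graph, all the quadratic terms in Eq. (4) are absorbed by $\alpha$, and the answer changes.

**Theorem 3 (Fully connected machine)** *Let the graph be complete.*

*(1) Assume that $t\ge3N+4$, and that $h=0$ or $M\ge36\log_2(h+1)+10$. Then for generic $\alpha^*$, Eq. (1) holds with*

$$\lambda=\frac{t(t-1)}4+\frac{tN}8,\qquad\theta=1.$$

*(2) Change $a^*$ by joining one redundant unit to every other redundant unit with weight $\tanh^{-1}(1/\sqrt3)$. The resulting parameter gives the same true distribution, and its local learning coefficient is at most*

$$\frac{t(t-1)}4+\frac{t(N+2)}{12}+\frac{N(N-1)}4.$$

*This is smaller than the value in (1) when $N\ge5$ and $t>6N(N-1)/(N-4)$.*

The reason for (2) is that these weights make the redundant units imitate Gaussian variables, and Gaussian variables create only pair interactions.

Theorems 1 and 2 come from a criterion for general models. For a symmetric bilinear map $B$ and subspaces $Z,X$, let $B(Z,X)$ be the span of all $B(z,x)$ with $z\in Z$ and $x\in X$.

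**Definition 4** *A symmetric bilinear map $B:\mathbb R^d\times\mathbb R^d\to\mathbb R^e$ is* expanding *if all subspaces $0\ne Z\subset X\subset\mathbb R^d$ satisfy*

$$\dim Z<\max\{\operatorname{codim}X,\ \dim B(Z,X)\}.$$

**Theorem 5 (Second order criterion)** *Consider any model as in Section 2. Let $S\ni w^*$ be an analytic submanifold of codimension $\rho+d$, on which $\ell=0$ and the derivative $D\ell$ has constant rank $\rho$. Restrict $D^2\ell(w^*)$ to a complement of the tangent space of $S$ in $\ker D\ell(w^*)$, and take its values modulo the image of $D\ell(w^*)$. If the resulting bilinear map $B$ is expanding, then*

$$\lambda=\frac\rho2+\frac d4,\qquad\theta=1.$$

*Moreover, this value is a lower bound for the local learning coefficient when any parameter near $w^*$ is taken as the true one.*

## 5. Conclusion

We have obtained exact local learning coefficients for deep, fully connected and more general Boltzmann machines. Under the conditions of Theorem 1, an edge contributes $1/4$ for each active endpoint. On a complete graph, an edge between an active and a redundant unit contributes only $1/8$.

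Two questions remain open. The first is the value of $\lambda$ when there are more redundant units than our conditions allow. The second is the minimum of the local coefficients over all parameters that give the true distribution, which governs a prior with large support. We have not determined this minimum. Theorem 3 (2) shows that it cannot in general be found by setting the redundant weights to zero.

## Appendix A. A Uniform Volume Estimate

We use induction on scales, in the manner of Guth (2015). Definition 4 resembles the subspace conditions for Brascamp–Lieb inequalities (Bennett, Carbery, Christ, and Tao, 2008). No result from those papers is needed.

**Lemma 6** *Let $B$ be expanding. There are $\eta,C_B>0$ with the following property. If $\Omega\subset\mathbb R^d$ is open and convex, and $f:\Omega\to\mathbb R^e$ is a $C^2$ map with $\|D^2f-B\|\le\eta$ on $\Omega$, then*

$$\operatorname{Vol}\{x\in\Omega:|f(x)|\le\varepsilon\}\le C_B\,\varepsilon^{d/2}\qquad\text{for all }\varepsilon>0.$$

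(Proof)

Replacing $f(x)$ by $f(\sqrt\varepsilon x)/\varepsilon$, we may assume that $\varepsilon=1$. Adding zero components, we may assume that $e\ge d$. Let $\Lambda\ge2$ be a large number, to be fixed at the end, and put $\eta=1/\Lambda$. The constants $C,C_1$ below depend on $B$ but not on $\Lambda$.

For $x,x'\in\Omega$ and $z=x'-x$, integration along the segment gives

$$\|Df(x')-Df(x)-B(z,\cdot)\|\le|z|/\Lambda.\tag{5}$$

If also $|f(x)|,|f(x')|\le1$, Taylor's formula gives

$$|Df(x)z|\le2+C|z|^2.\tag{6}$$

Let $\omega_1(x)\ge\dots\ge\omega_d(x)$ be the singular values of $Df(x)$. For integers $k_1\ge\dots\ge k_d\ge0$, set

$$\Omega_k=\{x\in\Omega:\ |f(x)|\le1,\ \ \Lambda^{k_i}\le\max(1,\omega_i(x))<\Lambda^{k_i+1}\text{ for all }i\}.$$

These sets partition $\{|f|\le1\}$. We estimate each of them.

### A.1 Step 1: The Largest and Smallest Scales

Definition 4 with $X=\mathbb R^d$ shows that $z\mapsto B(z,\cdot)$ is injective. For large $\Lambda$, Eq. (5) therefore gives $|z|\le C\|Df(x')-Df(x)\|$. So $\Omega_k$ has diameter at most $C\Lambda^{k_1+1}$. It can be divided into at most $C\Lambda^d$ sets of diameter at most $\Lambda^{k_1}$.

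By Eq. (6), a subset of $\Omega_k$ with diameter at most $1$ lies in a box with sides $C/\max(1,\omega_i(x))$, where $x$ is any of its points. Its volume is thus at most

$$C\Lambda^{-(k_1+\dots+k_d)}.\tag{7}$$

### A.2 Step 2: Passing from One Scale to the Next

For $1\le m\le k_1$, let $j(m)=\#\{i:k_i\ge m\}$. Then $j(m)\ge1$ and $\sum_mj(m)=\sum_ik_i$. Call $m$ *regular* if no $k_i$ equals $m-1$ or $m$. At most $2d$ values of $m$ are not regular.

Let $m$ be regular, and put $R=\Lambda^m$ and $j=j(m)$. On $\Omega_k$ we have

$$\omega_i\ge\Lambda R\quad(i\le j),\qquad\omega_i<R/\Lambda\quad(i>j).\tag{8}$$

We claim that every $A\subset\Omega_k$ of diameter at most $R$ can be divided into at most $C_1\Lambda^{j-1}$ sets of diameter at most $R/\Lambda$.

Fix $x\in A$. Let $X$ be the span of the right singular vectors of $Df(x)$ with $i>j$, and let $Y$ be the span of the left singular vectors with $i\le j$. Write $\pi$ for orthogonal projections. For $x'\in A$ and $z=x'-x$, Eqs. (6) and (8) give

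$$|\pi_{X^\perp}z|\le CR/\Lambda.\tag{9}$$

Define $X'$ at $x'$ as $X$ was defined at $x$. Take a unit vector $v\in X$ and put $v'=\pi_{X'}v$. By Eqs. (5) and (8), $|Df(x')v|\le CR$. Applying Eq. (8) at $x'$, we obtain $|v-v'|\le C/\Lambda$. Eq. (8) also gives

$$|Df(x')v'|\le R/\Lambda,\qquad|\pi_{Y^\perp}Df(x)v'|\le R/\Lambda.$$

Apply Eq. (5) to $v'$, project to $Y^\perp$, and then replace $v'$ by $v$. The result is

$$|\pi_{Y^\perp}B(z,v)|\le CR/\Lambda.\tag{10}$$

Consider the linear map

$$\mathcal L_{X,Y}(z)=\big(\pi_{X^\perp}z,\ \pi_{Y^\perp}B(z,\pi_X\,\cdot\,)\big).$$

Its kernel $Z$ satisfies $Z\subset X$ and $B(Z,X)\subset Y$. Since $\operatorname{codim}X=\dim Y=j\ge1$, Definition 4 gives $\dim Z\le j-1$. Hence the $(d-j+1)$th singular value of $\mathcal L_{X,Y}$ is positive. It depends continuously on $(X,Y)$, so compactness of the Grassmannians gives a positive lower bound depending only on $B$.

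By Eqs. (9) and (10), the set $A-x$ therefore lies within distance $CR/\Lambda$ of a subspace of dimension $j-1$. It also lies in the ball of radius $R$. Cutting this region into cubes proves the claim.

If $m$ is not regular, we simply cut $A$ into at most $C_1\Lambda^d$ sets of diameter at most $R/\Lambda$, enlarging $C_1$ if necessary.

### A.3 Step 3: Summation

Start with the sets of Step 1, apply Step 2 for $m=k_1,\dots,1$, and use Eq. (7). We obtain

$$\operatorname{Vol}\Omega_k\le C\Lambda^{d+2d^2}\,\Lambda^{-\sum_ik_i}\prod_{m=1}^{k_1}\big(C_1\Lambda^{j(m)-1}\big)=C\Lambda^{d+2d^2}\Big(\frac{C_1}\Lambda\Big)^{k_1}.$$

Fix $\Lambda\ge2C_1$, large enough for Step 1. At most $(k_1+1)^{d-1}$ sequences $k$ have a given first term, so the sum over $k$ converges.

Q.E.D.

**Proof of Theorem 5**

Write $\ell=(\alpha,f)$, where $\alpha$ is the component in the image of $D\ell(w^*)$ and $f$ is the orthogonal component. The map $\alpha$ is a submersion and vanishes on $S$. We can therefore choose coordinates $(\alpha,b,c)$ centered at $w^*$ such that $S=\{\alpha=0,b=0\}$ and the $b$ directions at $w^*$ span the chosen complement. Here $\alpha\in\mathbb R^\rho$ and $b\in\mathbb R^d$.

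The rank assumption implies that $\partial f/\partial b=0$ on $S$. Thus $|\ell|\le C(|\alpha|+|b|^2)$, and the volume in Eq. (2) is at least a constant times $\varepsilon^{\rho+d/2}$.

Since $Df(w^*)=0$, the change of coordinates does not affect the second derivative of $f$ at $w^*$, and $D_b^2f(w^*)=B$. On a small product of balls, $\|D_b^2f-B\|\le\eta$. For any vector $y=(y_0,y_1)$, apply Lemma 6 to $f(\alpha,\cdot,c)-y_1$, and integrate over $c$ and over $|\alpha-y_0|\le\varepsilon$. This gives

$$\operatorname{Vol}\{|\ell-y|\le\varepsilon\}\le C\varepsilon^{\rho+d/2}.$$

By Eq. (2), the choice $y=0$ proves the formula. The choice $y=\ell(w')$ proves the statement for a nearby true parameter $w'$.

Q.E.D.

## Appendix B. Eigenvalue Analysis of the Quadratic Terms

For $v\in T$, let $\mathcal U_v\subset\mathbb R^U$ be the coordinate subspace of the redundant neighbors of $v$. On $\bigoplus_v\mathcal U_v$, define

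$$B(b,b')=\big(\langle b_u,b'_v\rangle+\langle b'_u,b_v\rangle\big)_{uv\in\mathcal P}.\tag{11}$$

**Lemma 7** *If $\delta>4\Delta+2\kappa+2$, then the map in Eq. (11) is expanding.*

(Proof)

Suppose that it is not. Then there are $Z\subset X$ with $z=\dim Z\ge1$ and

$$\operatorname{codim}X\le z,\qquad\dim B(Z,X)\le z.\tag{12}$$

Number the active units $1,\dots,t$, and let $g_\tau$ multiply $b_v$ by $\tau^v$. This only rescales the components of $B$, so $g_\tau Z\subset g_\tau X$ also satisfy Eq. (12) for $\tau\ne0$. Bases in echelon form show that, as $\tau\to0$, these spaces converge to direct sums $\bigoplus Z_v\subset\bigoplus X_v$ with $Z_v\subset X_v\subset\mathcal U_v$. The dimension of $B(Z,X)$ cannot increase in the limit. We may therefore assume that $Z$ and $X$ are such direct sums.

Let $P_v,Q_v,D_v$ be the orthogonal projections onto $Z_v,X_v,\mathcal U_v$, acting on $\sum_v\mathcal U_v\subset\mathbb R^U$. Let $P,Q,D$ be their sums over $v$. The matrix $D$ is diagonal, and its entries count active neighbors. Hence

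$$0\le P\le Q\le D,\qquad D\ge\delta I,\qquad\operatorname{tr}P=z,\qquad\operatorname{tr}(D-Q)\le z.$$

We first bound $\operatorname{tr}(PQ)=\sum_{u,v}\operatorname{tr}(P_uQ_v)$ from above. Each term lies between $0$ and $\dim Z_u\le\Delta$, and it vanishes unless $u=v$ or the two units are linked. The terms with $u=v$ or $uv\in E_0$ contribute at most $(\kappa+1)z$.

If $uv\in\mathcal P$ and $\operatorname{tr}(P_uQ_v)\ne0$, then $Z_u$ is not orthogonal to $X_v$. In that case $B(Z,X)$ contains the coordinate vector indexed by $uv$. By Eq. (12), this happens for at most $z$ unordered pairs. Therefore

$$\operatorname{tr}(PQ)\le(2\Delta+\kappa+1)z.\tag{13}$$

For the lower bound, take an orthonormal eigenbasis of $Q$, with eigenvalues $q_i$. Let $p_i$ and $d_i$ be the diagonal entries of $P$ and $D-Q$ in this basis. Then $0\le p_i\le q_i$ and $d_i\ge\max(0,\delta-q_i)$. We claim that

$$p_iq_i\ge\frac{3\delta}4p_i-\frac\delta4d_i.$$

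This is clear if $q_i\ge3\delta/4$. Otherwise,

$$p_i\Big(\frac{3\delta}4-q_i\Big)\le q_i\Big(\frac{3\delta}4-q_i\Big)=\frac\delta4(\delta-q_i)-\Big(q_i-\frac\delta2\Big)^2\le\frac\delta4d_i.$$

Summing over $i$ gives $\operatorname{tr}(PQ)\ge\delta z/2$. With Eq. (13), this yields $\delta\le4\Delta+2\kappa+2$, a contradiction.

Q.E.D.

**Proof of Theorem 1**

Take $S=\{\alpha=\alpha^*,b=0\}$. By Eq. (3), on $S$ we have

$$\ell=0,\qquad \partial\ell/\partial\alpha_{uv}=s_{uv},\qquad\partial\ell/\partial b=0,\qquad\partial\ell/\partial c=0.$$

So the rank is constantly $\rho=|E_0|$, and $d=|E_1|$. By Eq. (4),

$$\ell(\alpha^*,b,0)=\sum_{u<v}\langle b_u,b_v\rangle s_{uv}+O(|b|^4).$$

Modulo the image of $D\ell(a^*)$, only the terms with $uv\in\mathcal P$ remain, and their vectors $s_{uv}$ are independent. The bilinear map of Theorem 5 is thus the map in Eq. (11) followed by a linear injection. It is expanding by Lemma 7, and Theorem 5 applies.

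Q.E.D.

**Remark 1** The real field is essential here. Suppose that four redundant units are joined to the same $t\ge2$ active units. All products $\langle b_u,b_v\rangle$ vanish when the $b_v$ lie in a common isotropic plane of $\mathbb C^4$. Such $b$ form a set of codimension $2t-1<d/2$, so the complex threshold of the quadratic terms is too small to give Theorem 1.

## Appendix C. Linear Independence in Deep Machines

We exhibit one parameter at which the required vectors are independent. The use of large weights and a coding argument follows the dimension computations of Cueto, Morton, and Sturmfels (2010) and Montúfar and Morton (2017). All polynomials in binary variables are taken to be multilinear.

For $W\in\mathbb R^{m\times r}$ and a function $\varphi$ on $\{1,-1\}^r$, put

$$(\mathcal T_W\varphi)(x)=\sum_y\exp(x^{\mathsf T}Wy)\varphi(y),\qquad x\in\{1,-1\}^m.$$

**Lemma 8** *Let $\varphi_1,\dots,\varphi_D$ be linearly independent, and let $m\ge1+(2k+1)\lceil\log_2D\rceil$. For some $W$, the functions $x^A\,\mathcal T_W\varphi_i$, with $|A|\le k$ and $1\le i\le D$, are linearly independent.*

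(Proof)

Write $x=(x',x_m)$. Choose $2k+1$ disjoint blocks of $\lceil\log_2D\rceil$ coordinates in $x'$. Let $w'$ have entries $1,2,4,\dots$ on each block and zero elsewhere. We first show that, for any distinct real numbers $\mu_1,\dots,\mu_D$, the functions

$$x'^A\exp(\mu_i\,w'\cdot x'),\qquad|A|\le k,\quad1\le i\le D,\tag{14}$$

are linearly independent.

On one block, the weighted sum runs over an arithmetic progression with at least $D$ terms. By the Vandermonde determinant, the $D$ exponentials are independent on that block. Extend them to a basis of the functions on the block. Take the tensor product of these bases and of any basis for the remaining coordinates.

A set $A$ with $|A|\le k$ misses at least $k+1$ blocks. So the function in Eq. (14) involves only basis tensors having the $i$th exponential in a majority of the blocks. Different values of $i$ therefore involve disjoint sets of basis tensors. For fixed $i$, independence follows from that of the monomials. This proves the assertion.

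Now choose $u\in\mathbb R^r$ so that the numbers $u\cdot y$ are distinct, and set $W=wu^{\mathsf T}$ with $w=(w',w_m)$. Then $\mathcal T_W\varphi_i(x)=f_i(w\cdot x)$, where the exponential sums $f_i(\tau)=\sum_y\varphi_i(y)e^{\tau u\cdot y}$ are independent.

After a change of basis, $f_i(\tau)=e^{\mu_i\tau}(1+o(1))$ as $\tau\to+\infty$, with distinct $\mu_i$. As $w_m\to+\infty$, the functions $e^{-\mu_iw_m}x'^Af_i(w'\cdot x'+w_m)$ converge to those in Eq. (14). They are therefore independent for large $w_m$. It follows that any relation $\sum_iP_i(x)f_i(w\cdot x)=0$ with $\deg P_i\le k$ forces all $P_i$ to vanish on $x_m=1$.

This conclusion does not depend on the basis. Using a basis adapted to $\tau\to-\infty$, we obtain the same conclusion on $x_m=-1$. Hence all $P_i$ are zero.

Q.E.D.

**Lemma 9** *Suppose that $T$ is divided into layers $T_0,\dots,T_{L^*}$, where $T_0$ is the observable layer, and that all pairs in consecutive layers are edges. Other edges are allowed. If*

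$$|T_l|\ge k(2k+1)\log_2(h+1)+2k+2\qquad(0\le l<L^*),$$

*then for generic $\alpha^*$ the vectors $s_A$, $1\le|A|\le k$, are linearly independent.*

(Proof)

The vectors depend analytically on $\alpha^*$, so one example suffices. Set the weights of the other edges to zero. Let $\sigma^{(l)}$ be the state of layer $l$, and let $W_l$ be the weight matrix between layers $l-1$ and $l$. For a polynomial $\varphi$ of degree at most $k$ in layers $l,\dots,L^*$, define

$$(\mathcal M_l\varphi)(\sigma^{(l)})=\sum_{\sigma^{(l+1)},\dots,\sigma^{(L^*)}}\varphi\,\exp\Big(\sum_{i>l}\sigma^{(i-1)\mathsf T}W_i\,\sigma^{(i)}\Big).$$

We choose the matrices by downward induction so that every $\mathcal M_l$ is injective. The map $\mathcal M_{L^*}$ is the identity. Suppose that $\mathcal M_l$ is injective, where $l\ge1$. Its image has dimension at most $(h+1)^k$. Expanding a polynomial in the variables of layer $l-1$, we have

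$$\mathcal M_{l-1}\Big(\sum_{A\subset T_{l-1}}\sigma^A\varphi_A\Big)=\sum_{A\subset T_{l-1}}\sigma^A\,\mathcal T_{W_l}\mathcal M_l\varphi_A.$$

Lemma 8, applied to a basis of the image of $\mathcal M_l$, gives a matrix $W_l$ for which $\mathcal M_{l-1}$ is injective.

Finally, $\mathbb E^*[\varphi\mid x]=\mathcal M_0\varphi/\mathcal M_01$. By injectivity, this function is constant only if $\varphi$ is constant. That is the required independence.

Q.E.D.

**Proof of Theorem 2**

The first assumption and Lemma 9 with $k=2$ give the independence required in Theorem 1. The graph is bipartite, so $\kappa=0$. An active unit in layer $k$ has $N_{k-1}+N_{k+1}$ redundant neighbors, and a redundant unit in layer $l$ has $r_{l-1}+r_{l+1}$ active neighbors. The second assumption is therefore $\delta>4\Delta+2$. Theorem 1 gives $\theta=1$ and

$$4\lambda=\sum_lr_l(H_{l-1}+H_{l+1})=\sum_{l=1}^L(r_{l-1}H_l+r_lH_{l-1}).$$

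Q.E.D.

## Appendix D. The Fully Connected Machine

For quartic terms, complex methods do give the exact value. For a system $f=(f_1,\dots,f_e)$ of holomorphic germs, let $\gamma(f)$ be the supremum of the numbers $s$ for which $|f|^{-2s}$ is locally integrable. It depends only on the ideal generated by $f$. We use the following known facts.

- **(a)** $\gamma$ does not increase when components are omitted, or when $f$ is restricted to a submanifold through the point.
- **(b)** $\gamma$ is additive for the union of two systems in disjoint sets of variables.
- **(c)** $\gamma$ is lower semicontinuous in the point and in holomorphic families.
- **(d)** If $f$ is real and $s<\gamma(f)$, then $|f|^{-s}$ is locally integrable over the reals.

For (a)–(c), see Demailly and Kollár (2001, Sections 1–3). Fact (d) follows from a resolution of the ideal defined over $\mathbb R$ (cf. Saito, 2007).

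On $\mathbb C^{t\times N}$, consider the system

$$P_A(b)=\sum_{j=1}^N\prod_{v\in A}b_{vj},\qquad|A|=k.$$

Let $\gamma_k(t,N)$ be its value of $\gamma$ at the origin, with $\gamma_k(t,0)=0$. Let $\gamma'_k(t,N)$ be the minimum of $\gamma$ over nonzero points. Polar coordinates give

$$\gamma_k(t,N)=\min\{tN/k,\ \gamma_k'(t,N)\}.\tag{15}$$

**Lemma 10** *If $N\ge1$ and $t\ge3N+4$, then $\gamma_4'(t,N)>tN/4$.*

(Proof)

Scaling the rows of $b$ preserves the ideal. By (c), to bound $\gamma_k'$ from below it suffices to consider points with exactly one nonzero row $u$. By (a), we may hold that row fixed. In the other $t-1$ rows, we obtain the following system at the origin:

$$\sum_ju_j\prod_{v\in A}b_{vj}\quad(|A|=k-1),\qquad\sum_j\prod_{v\in A}b_{vj}\quad(|A|=k).\tag{16}$$

*The case $k=2$.* The first family consists of $t-1$ independent linear forms, which confine each row to $u^\perp$. If $N\ge2$, the standard bilinear form is nondegenerate on some $(N-2)$-dimensional subspace of $u^\perp$. By (a) and (b),

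$$\gamma_2'(t,N)\ge t-1+\gamma_2(t-1,\max(N-2,0)).$$

Induction on $N$ and Eq. (15) give

$$\gamma_2(t,N)\ge N(t-N)/2\qquad(t>N).\tag{17}$$

*A recursion for $k\ge3$.* Suppose that $u$ has $m$ nonzero entries. Multiply the corresponding columns by $\tau$, divide the first family in Eq. (16) by $\tau^{k-1}$, and let $\tau\to0$. In the limit, the first family involves only these $m$ columns, and the second involves only the others. Rescaling the columns removes the coefficients $u_j$. By (b) and (c),

$$\gamma_k'(t,N)\ge\min_{1\le m\le N}\{\gamma_{k-1}(t-1,m)+\gamma_k(t-1,N-m)\}.\tag{18}$$

*The case $k=3$.* We show by induction on $N$ that $\gamma_3(t,N)=tN/3$ for $t\ge3N+3$. This follows from Eqs. (15), (17) and (18), because

$$\frac{m(t-1-m)}2+\frac{(t-1)(N-m)}3-\frac{tN}3=\frac{m(t-1-3m)-2N}6\ge\frac{(N-m)(3m-2)}6\ge0.$$

*The case $k=4$.* Let $t\ge3N+4$, and use induction on $N$ again. By Eq. (15) and the preceding case, each term in Eq. (18) equals

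$$\frac{(t-1)m}3+\frac{(t-1)(N-m)}4=\frac{tN}4+\frac{(t-1)m-3N}{12}>\frac{tN}4.$$

Q.E.D.

**Proof of Theorem 3 (1)**

By Lemma 9 with $k=4$ and at most one hidden layer, the vectors $s_A$ with $|A|=2,4$ are generically independent. This settles the case $N=0$, so let $N\ge1$. Choose linear forms $e_A$ dual to these vectors.

Every pair in $T$ is an edge, so we can replace $\alpha$ by the coordinates $\beta=(e_A(\ell))_{|A|=2}$. Let $f(b,c)$ be the restriction of $\ell$ to $\beta=0$. Then $|\ell|\asymp|\beta|+|f(b,c)|$.

On $\beta=0$, the implicit function theorem shows that the pair coefficients $\alpha_{uv}+\Phi_{uv}$ differ from $\alpha_{uv}^*$ by $O(\max_{|A|\ge4}|\Phi_A|)=O(|b|^4)$. With Eq. (4), this gives

$$f(b,c)=O(|b|^4),\qquad e_A(f(b,0))=-2P_A(b)+O(|b|^6)\quad(|A|=4).\tag{19}$$

Put $d=tN$. By Eq. (2), it remains to prove that $\operatorname{Vol}\{|f|\le\varepsilon\}\asymp\varepsilon^{d/4}$. The lower bound follows from $f=O(|b|^4)$.

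For the upper bound, blow up $\{b=0\}$. In a chart, $b=\xi b'$, where one entry of $b'$ equals $1$ and the others lie in $[-1,1]$. The Jacobian is $|\xi|^{d-1}$, and $f=\xi^4g(\xi,b',c)$ with $g$ analytic. By compactness, it suffices to work near one point $(0,b_0',0)$.

By Eq. (19), the ideal of $g$ restricted to $\xi=0$, $c=0$ contains all $P_A(b')$. By homogeneity, this system has $\gamma\ge\gamma_4'(t,N)$ in the chart. Using Lemma 10, fix $s$ with $d/4<s<\gamma_4'(t,N)$.

For every odd positive integer $k$, the map $g(\tau^k,b',c)$ has the same restriction to $\tau=0$, $c=0$. Apply (a) and (d), and substitute $\xi=\tau^k$. We find that

$$|\xi|^{1/k-1}|g|^{-s}\quad\text{is integrable near }(0,b_0',0).\tag{20}$$

Take a simultaneous real resolution of $\xi$ and $|g|^2$ (Hironaka, 1964). At a point above $(0,b_0',0)$, there are coordinates $u_i$ in which

$$|\xi|\asymp\prod|u_i|^{n_i},\qquad|g|\asymp\prod|u_i|^{m_i},\qquad|\text{Jacobian of the resolution}|\asymp\prod|u_i|^{h_i-1}.$$

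Letting $k\to\infty$ in the inequalities given by Eq. (20), we obtain $h_i\ge n_i+sm_i$. The first pole of $\int|f|^z$ contributed by $u_i$, if there is one, has absolute value

$$\frac{h_i+(d-1)n_i}{4n_i+m_i}\ge\frac{dn_i+sm_i}{4n_i+m_i}\ge\frac d4.$$

Equality requires $h_i=n_i$. At most one index at a given point has this property, since $\int|\xi|^z\,d\xi\,db'\,dc$ has only a simple pole at $z=-1$. Thus $\int|f|^z$ has no pole above $-d/4$, and at most a simple pole there. This gives the upper bound for the volume.

Q.E.D.

**Proof of Theorem 3 (2)**

Since $b=0$, the distribution is unchanged. Let $c^\circ$ denote the new weights, let unit $1$ be the chosen redundant unit, and put $\mu=1/\sqrt3$. Given $y_1$, the other $y_j$ are independent with mean $\mu y_1$.

Let $g_+$ and $g_-$ be the even and odd parts of $\log(\cosh\tau+\mu\sinh\tau)$. The fourth derivative of this function at zero is $-2(1-\mu^2)(1-3\mu^2)=0$. Hence

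$$g_+(\tau)=\tau^2/3+O(\tau^6),\qquad g_-(\tau)=\mu\tau+O(\tau^3).$$

With $\tau_j=\sum_v\sigma_vb_{vj}$, Eq. (3) at $c=c^\circ$ becomes

$$\Phi=\sum_{j\ge2}g_+(\tau_j)+\log\cosh\Big(\tau_1+\sum_{j\ge2}g_-(\tau_j)\Big).$$

For every $v\in T$, impose

$$|b_{vj}|\le\varepsilon^{1/6}\quad(j\ge2),\qquad\Big|b_{v1}+\mu\sum_{j\ge2}b_{vj}\Big|\le\varepsilon^{1/2},$$

and let $|c-c^\circ|\le\varepsilon$. Then $\Phi=\frac13\sum_{j\ge2}\tau_j^2+O(\varepsilon)$. If in addition

$$\Big|\alpha_{uv}+\frac23\sum_{j\ge2}b_{uj}b_{vj}-\alpha^*_{uv}\Big|\le\varepsilon\qquad\text{for all }u<v,$$

then $|\ell|=O(\varepsilon)$. The region so defined shrinks to $(\alpha^*,0,c^\circ)$ as $\varepsilon\to0$. Its volume is a constant times

$$\varepsilon^{\,t(t-1)/2\,+\,t(N+2)/6\,+\,N(N-1)/2}.$$

Eq. (2) gives the stated bound. The value in (1) exceeds it by $t(N-4)/24-N(N-1)/4$, which proves the last assertion.

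Q.E.D.
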